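\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Hom}{Hom}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}
\title{Sharp Measurement Counts for Dual Certificates\\ in Bounded Semidefinite Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hand's completeness condition guarantees dual certificates at a given rank-one solution of a semidefinite program. We ask how many measurements are needed for certificates to be available at every right-hand side. We consider programs over real symmetric $n\times n$ matrices with a linear objective, bounded feasible sets, and $m\ge2$ independent measurements. Let $\kappa(n)$ be the least $c$ with $c+\rho(c)\ge n$, where $\rho$ is the Hurwitz--Radon function. If $m<\kappa(n)+2$, then there is a right-hand side for which almost every objective has a unique rank-one minimizer and no dual certificate. This bound is sharp for every $n\ge2$: a Hopf map provides $\kappa(n)+2$ measurements under which every unique minimizer has a certificate. When this number is at most $n$, these measurements violate completeness at every nonzero signal. We also determine all pairs $(n,m)$ for which some measurements admit certificates for every feasible right-hand side and almost every objective, and we find the smallest count for complex signals.
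\end{abstract}

\section{Introduction}

We study dual certificates for the semidefinite program
\begin{align}
\min\ \langle Y,X\rangle \text{ subject to } X\succeq0,\ \A(X)=b, \label{sdp}
\end{align}
where $X$ and $Y$ are real symmetric $n\times n$ matrices, $n\ge2$, and $\A(X)_i=\langle A_i,X\rangle$ for $i=1,\dots,m$. The symmetric matrices $A_i$ are always taken to be linearly independent, and $L$ denotes their span. We call $\A$ \emph{bounded} if $L$ contains a positive-definite matrix. This is equivalent to boundedness of the feasible sets. We call $b$ feasible if $b=\A(X)$ for some $X\succeq0$.

Hand \cite{Hand} showed that certificates can be missing at a rank-one minimizer. He also showed how to restore them by appending measurements, which depend on $b$. In this paper, we ask when one bounded operator can serve all $b$ at once. We prove a lower bound on $m$, construct operators that attain it, and find all the values of $m$ that can occur.

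\subsection{Motivation from Signal Recovery}

In lifted signal recovery, one observes $b=\A(x_0x_0^t)$ and hopes that $x_0x_0^t$ is the unique minimizer of a convex program. The operator is bounded in phase retrieval with spanning measurement vectors, and in any program that fixes the trace, such as the sparsest element relaxation of \cite{Hand}.

Two features of this setting shape our question. The operator is chosen before the signal is known, so we want guarantees for all $b$. On the other hand, a recovery proof needs a certificate only when the minimizer is unique, so we can afford to ignore degenerate objectives.

\subsection{Dual Certificates and Completeness}

A \emph{dual certificate} at a feasible $X_0$ is a matrix $Z$ with
\begin{align*}
Z\in Y+L,\qquad Z\succeq0,\qquad ZX_0=0.
\end{align*}
This is the definition of \cite{Hand}, with $Z=-Q$. For feasible $X$ we have $\langle Y,X-X_0\rangle=\langle Z,X\rangle\ge0$. Hence $X_0$ is a minimizer, and $Z$ annihilates every other minimizer as well. We may therefore speak of a certificate for the program. Two known facts will be used.
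\begin{enumerate}
\item[(F1)] If some feasible matrix is positive-definite, then every minimizer has a certificate. This is Slater's theorem \cite{Rock}.
\item[(F2)] Fix a nonempty compact convex set. Almost every linear objective has a unique minimizer on it, and lies in the relative interior of the cone of objectives minimized at that point \cite{DL,Rock}.
\end{enumerate}

Let $X_0=x_0x_0^t$ and $S=L+\{Q\preceq0\mid QX_0=0\}$. Following \cite{Hand}, $\A$ is \emph{complete} at $x_0$ if $yq^t+qy^t\in S$ whenever $y\in\R^n$ and $q$ is in the range of a positive-semidefinite $P\in L$ with $Px_0=0$. By Theorems 4 and 5 of \cite{Hand}, completeness holds exactly when every continuous convex objective minimized at $X_0$ has a certificate. The objective used there to prove necessity is constant on the feasible set. This leaves open whether completeness is needed to certify unique minimizers of linear objectives.

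\subsection{Certificates May Exist Without Completeness}

\begin{example}\label{ex}
Let $n=4$. The program
\[
\min\ X_{22}+2X_{14}\ \text{ s.t. }\ X\succeq0,\quad X_{11}+X_{22}=1,\quad X_{33}+X_{44}=0,\quad X_{13}+X_{24}=0
\]
has the unique minimizer $e_1e_1^t$ and no certificate. It has a certificate once the redundant measurement $X_{14}-X_{23}=0$ is appended.
\end{example}

The feasible matrices are supported on the first two coordinates, which identifies the minimizer. With three measurements, every $Z\in Y+L$ has $Z_{41}=1$, so $Ze_1\ne0$. With four, the matrix of the form $(x_2+x_3)^2+x_4^2$ is a certificate.

Put $\zeta_1=x_1+ix_2$ and $\zeta_2=x_3+ix_4$. The four measurements of $xx^t$ are $|\zeta_1|^2$, $|\zeta_2|^2$, and the real and imaginary parts of $\bar\zeta_1\zeta_2$. They describe the Hopf fibration of $S^3$. We will see that they certify every unique minimizer of \eqref{sdp}, for all $b$ and $Y$, although they are complete at no nonzero signal.

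\subsection{Main Results}

We say that $\A$ is \emph{generically certifiable} if, for every feasible $b$, the program \eqref{sdp} has a certificate for almost every $Y$. The exceptional set of objectives may depend on $b$. The single measurement $\operatorname{tr}X$ has this property, because \eqref{sdp} is then an eigenvalue problem. The question is which $m\ge2$ are possible.

Write a positive integer as $c=2^{4\alpha+\beta}\cdot(\text{odd})$ with $0\le\beta\le3$, and let $\rho(c)=8\alpha+2^\beta$. The Hurwitz--Radon theorem \cite{Shapiro} states that a bilinear map
\begin{align}
\mu:\R^v\times\R^c\to\R^c\quad\text{with}\quad \|\mu(u,w)\|=\|u\|\,\|w\| \label{normed}
\end{align}
exists if and only if $v\le\rho(c)$. Define
\[
\kappa(n)=\min\{c\ge1\mid c+\rho(c)\ge n\}.
\]
Since $1\le\rho(c)\le2\log_2c+2$, we have $n-2\log_2n\le\kappa(n)+2\le n+1$. The first values are
\[
\begin{array}{c|cccccc}
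n&2&3\text{--}4&5\text{--}8&9\text{--}16&17\text{--}25&26\text{--}32\\ \hline
\kappa(n)+2&3&4&6&10&18&26
\end{array}
\]

\subsubsection{A lower bound}

\begin{theorem}\label{thm:lower}
Let $\A$ be bounded, with $2\le m<\kappa(n)+2$. There is a feasible $b$ such that, for almost every $Y$, the program \eqref{sdp} has a unique minimizer, this minimizer is a rank-one matrix $x_0x_0^t$, and
\begin{align}
\inf_{Z\in Y+L}\|Zx_0\|>0. \label{residual}
\end{align}
In particular, there is no dual certificate.
\end{theorem}

By \eqref{residual}, the equation $Zx_0=0$ cannot be solved to arbitrary accuracy, even if $Z$ is allowed to be indefinite.

\subsubsection{Measurements that attain the bound}

Let $c<n\le c+\rho(c)$, and choose $\mu$ as in \eqref{normed} with $v=n-c$. For $x=(u,w)\in\R^n$, set
\begin{align}
h(x)=\big(\|u\|^2-\|w\|^2,\ 2\mu(u,w)\big),\qquad \A(xx^t)=\big(\|x\|^2,\ h(x)\big). \label{hopf}
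\end{align}
The map $h$ is the classical Hopf construction, and we call $\A$ a Hopf operator.

\begin{theorem}\label{thm:hopf}
The Hopf operator \eqref{hopf} is bounded and has $m=c+2$. For all $b$ and $Y$ such that \eqref{sdp} has a unique minimizer, of any rank, there is a dual certificate. In particular, this operator is generically certifiable.
\end{theorem}

The choice $c=\kappa(n)$ shows that Theorem \ref{thm:lower} is sharp for every $n$. For instance, ten measurements suffice on $\R^{16}$. Completeness at all signals would take at least seventeen.

\begin{corollary}\label{cor}
A bounded operator with $2\le m\le n$ is incomplete at some nonzero signal. A Hopf operator with $m\le n$ is incomplete at every nonzero signal.
\end{corollary}

\subsubsection{All possible numbers of measurements}

Exceeding the lower bound is not enough. The following theorem gives the full list of admissible counts.

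\begin{theorem}\label{thm:all}
A bounded, generically certifiable operator with $m$ measurements exists on real symmetric $n\times n$ matrices if and only if
\begin{align}
m=\binom{n+1}{2}-\binom{N+1}{2}+m' \label{count}
\end{align}
for some $1\le N\le n$ and some $m'$ of one of the following forms:
\begin{enumerate}
\item[(a)] $m'=1$;
\item[(b)] $m'=c+2$, where $1\le c<N\le c+\rho(c)$;
\item[(c)] $m'=k(N-k)+1$, where $N$ is even and $1\le k<N/2$.
\end{enumerate}
\end{theorem}

For $n=16$, the admissible counts below $40$ are
\[
1,\ 10,\ 14,\ 16,\ 17,\ 26,\ 29,\ 30,\ 32.
\]
In general, no admissible count satisfies $n+1<m<2n-1-2\log_2n$. If $m$ is not on the list, then every bounded operator has a feasible $b$ at which certificates fail for a set of objectives of positive measure.

\subsubsection{Complex signals}

For Hermitian programs, $L$ is a real space of Hermitian matrices, and $m$ is its real dimension.

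\begin{theorem}\label{thm:complex}
Let $m_\C(n)=2n-2$ for even $n\ge4$, and $m_\C(n)=2n$ for all other $n\ge2$. Every bounded operator on Hermitian $n\times n$ matrices with $2\le m<m_\C(n)$ satisfies the conclusion of Theorem \ref{thm:lower}, with minimizer $x_0x_0^*$. There is a bounded operator with $m=m_\C(n)$ for which every unique minimizer of a linear objective has a certificate.
\end{theorem}

\subsection{Discussion}

Hand cautions that appending measurements can destroy completeness. Theorem \ref{thm:all} shows that a loss of this kind can be forced by the count alone. On $\R^{16}$, ten suitable measurements are generically certifiable, while no bounded operator with eleven, twelve, or thirteen is. Case (a) of the theorem is realized by the constraints of Hand's completed sparsest element program, for a subspace of dimension $N$.

We next compare with earlier work on duality. Pataki \cite{Pataki} characterizes, with no restriction on rank, the semidefinite systems that have strong duality for all objectives at one fixed right-hand side. Jiang and Sturmfels \cite{JS} study the algebraic geometry of the bad subspaces in the homogeneous case. Schurr, Tits, and O'Leary \cite{STO} characterize the operators that have zero duality gap for all data. For bounded $\A$ and feasible $b$ the gap is always zero, because the dual is strictly feasible, so our results concern dual attainment. Genericity theorems such as those in \cite{AHO,DJS} discard a null set of right-hand sides. That set contains the boundary of the cone of feasible $b$, where all the failures studied here occur. We are not aware of earlier sharp measurement counts for dual attainment over all right-hand sides.

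Several ingredients are classical. Quadratic maps between spheres have linear fibers, and their derivatives across a fiber form a nonsingular bilinear map. We take these facts from the theory of hidden maps of Lam \cite{Lam} and Yiu \cite{Yiu86}, and repeat the short computation in the proof of Theorem \ref{thm:hopf}. The number $\kappa(n)$ also appears in Yiu's work \cite{Yiu94}, as the least $q$ for which there is a nonconstant homogeneous quadratic map $S^{n-1}\to S^q$. Our lower bound does not assume that the measurements map into a sphere. It derives a map \eqref{normed} from the existence of certificates. The eigenvalue perturbation in Lemma \ref{lem:blocks} is in the spirit of Friedland and Loewy \cite{FL}, and Hurwitz--Radon numbers also govern eigenvalue crossings \cite{FRS}.

Our results have three limitations. Boundedness cannot simply be dropped: if $L$ has no nonzero positive-semidefinite element, then Slater's condition holds for every $b$. The objective is linear and varies, so we do not decide what happens for one prescribed objective. Finally, Theorem \ref{thm:all} classifies counts rather than operators. We do not know whether every generically certifiable bounded operator with $m=\kappa(n)+2$ comes from a quadratic map between spheres.

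\subsection{Organization of this paper}

Section \ref{sec:proofs} proves the four theorems and the corollary. The proofs use four lemmas, which are stated and proved in Section \ref{sec:lemmas}.

\subsection{Notation}

We identify a symmetric matrix with the form $B(x,y)=x^tBy$. A multiple of the identity is called scalar. For subspaces $V$ and $W$, let $\Pi_W$ be the orthogonal projector onto $W$, and let $B_{WV}$ be the block $\Pi_WB|_V$. For subspaces $R\subset K$, put
\[
L^K=\{B\in L\mid BK=0\},\qquad L(R,K)=\{B\in L\mid B_{KR}=0\}.
\]
A subspace $R$ is \emph{fully measured} if every quadratic form on $R$ is the restriction of an element of $L$.

An invertible substitution $X\mapsto TXT^t$, with the inverse congruence applied to $Y$ and $L$, preserves ranks, minimizers, certificates, null sets, and property \eqref{residual}. For bounded $\A$, we may therefore assume that $I\in L$.

\section{Proofs of Main Results}\label{sec:proofs}

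\subsection{Proof of Theorem \ref{thm:lower}}

We look at the kernel of a singular positive-semidefinite element of $L$ of largest rank. Either $L$ has too few off-diagonal blocks to certify the signals in this kernel, or those blocks form a map \eqref{normed}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Assume $I\in L$. Let $P$ have the largest rank among singular positive-semidefinite elements of $L$. Put
\begin{align}
V=\ker P,\quad W=V^\perp,\quad \B=\{B_{WV}\mid B\in L\},\quad v=\dim V,\quad c=\dim W,\quad d=\dim\B. \label{setup}
\end{align}
By Lemma \ref{lem:blocks}, every $B_{VV}$ with $B\in L$ is scalar, $d\le c$, and $m\ge d+2$. If $d=c$, then Lemma \ref{lem:clifford}(a) gives $n=c+v\le c+\rho(c)$. This would imply $m\ge\kappa(n)+2$. Hence $d<c$.

Let $b=\A(xx^t)$ for a unit vector $x\in V$. Since $P,I\in L$, every feasible matrix has range in $V$ and trace one. Conversely, every positive-semidefinite matrix with these properties is feasible, because the blocks $B_{VV}$ are scalar.

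For almost every $Y_{VV}$, the least eigenvalue is simple. If $x_0$ is a corresponding unit eigenvector, then $x_0x_0^t$ is the unique minimizer. Since $d<c$, the space $\B x_0$ is a proper subspace of $W$. Thus $Y_{WV}x_0\notin\B x_0$ for almost every $Y_{WV}$. For such $Y$, every $Z\in Y+L$ satisfies
\[
\|Zx_0\|\ge\operatorname{dist}(Y_{WV}x_0,\ \B x_0)>0.
\]
Fubini's theorem finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hopf} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:hopf}]
The first measurement is the trace, so $\A$ is bounded. By \eqref{normed}, $\|h(x)\|=\|x\|^2$. The map $w\mapsto\mu(e_1,w)$ is an isometry of $\R^c$. Taking $u=\cos\theta\,e_1$ and $\|w\|=\sin\theta$ with $0\le\theta\le\pi/2$ shows that $h$ maps the unit sphere onto $S^c$. The feasible right-hand sides therefore form the cone
\[
\{(\tau,p)\in\R\times\R^{c+1}\mid\|p\|\le\tau\}.
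\]
It has nonempty interior, so the $c+2$ measurements are independent.

If $b=0$, then $Y+tI$ is a certificate for large $t$. If $b$ is interior to the cone, then $b-\delta\A(I)$ is feasible for small $\delta>0$. Hence $b$ has a positive-definite feasible point, and (F1) applies.

After scaling, it remains to treat $b=(1,p)$ with $\|p\|=1$. Define $P\in L$ by
\[
x^tPx=\|x\|^2-\langle p,h(x)\rangle.
\]
By Cauchy--Schwarz, $P\succeq0$, and its kernel is $V=\{x\mid h(x)=\|x\|^2p\}$. Every element of $L$ is thus scalar on $V$. As before, the feasible set consists of the positive-semidefinite matrices of trace one with range in $V$. A unique minimizer must be $x_0x_0^t$, where $x_0$ is a unit eigenvector for a simple least eigenvalue of $Y_{VV}$.

Let $W=V^\perp$, and let $H$ be the symmetric bilinear map with $H(x,x)=h(x)$. For nonzero $y\in W$, compare the coefficients of $t^2$ in $\|h(x_0+ty)\|^2=\|x_0+ty\|^4$. This gives $4\|H(x_0,y)\|^2+2\langle p,h(y)\rangle=2\|y\|^2$, that is,
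\[
2\|H(x_0,y)\|^2=y^tPy>0.
\]
So no nonzero $y\in W$ is orthogonal to all the vectors $Bx_0$ with $B\in L$. It follows that $\{B_{WV}x_0\mid B\in L\}=W$.

Choose $Z\in Y+L$ with $Z_{WV}x_0=0$. The block $Z_{VV}$ differs from $Y_{VV}$ by a scalar. After adding a multiple of $I$, we have $Zx_0=0$, and $Z$ is positive-definite on $V\cap x_0^\perp$. By Lemma \ref{lem:lift}, $Z+tP$ is a certificate for large $t$. Generic certifiability follows from (F2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For a general bounded operator, take $P$ and $V$ from \eqref{setup}, and any unit $x_0\in V$. For a Hopf operator, take any unit $x_0$, and use the $P$ and $V$ of the preceding proof with $p=h(x_0)$. In both cases $0<v=\dim V<n$, and the feasible set consists of the positive-semidefinite matrices of trace one with range in $V$.

Any $Y$ with $Y_{VV}=0$ is minimized at every feasible point. If $\A$ is complete at $x_0$, then $Y$ has a certificate by \cite[Theorem 4]{Hand}, and that certificate annihilates $V$. Thus $B\mapsto B_{WV}$ maps $L$ onto $\Hom(V,W)$. The independent matrices $I$ and $P$ are in the kernel of this map. Hence $m\ge v(n-v)+2\ge n+1$.
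\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

For necessity, we repeat the decomposition \eqref{setup} until one measurement is left. Lemma \ref{lem:excess} shows that $d=c$ at every step. It also restricts the dimensions of consecutive kernels.

\begin{proof}[Proof of necessity]
Let $\A$ be bounded and generically certifiable. Set $L_0=L$ and $W_0=\R^n$, and choose a positive-definite $P_0\in L$.

Suppose that $\dim L_{j-1}\ge2$. Regard $L_{j-1}$ as a space of forms on $W_{j-1}$, with inner product $P_{j-1}$, and apply \eqref{setup}. Call the resulting objects $P_j,V_j,W_j,v_j,c_j,d_j$. Put
\[
K_j=V_1\oplus\dots\oplus V_j,\qquad L_j=L^{K_j}.
\]
Then $\R^n=K_j\oplus W_j$, so the elements of $L_j$ are determined by their restrictions to $W_j$. As an element of $L$, the form $P_j$ is positive-semidefinite with kernel $K_j$. The construction can therefore continue. By Lemma \ref{lem:blocks},
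\begin{align}
\dim L_{j-1}-\dim L_j=1+d_j,\qquad d_j\le c_j,\qquad c_j\ge1. \label{drop}
\end{align}
The process stops at some $r\ge0$ with $\dim L_r=1$.

\medskip\noindent\emph{Step 1: $d_j=c_j$ for all $j$.}
Assume this for the indices below $j$. Choose any nonzero $x_i\in V_i$, and let $R_j=\Span\{x_1,\dots,x_j\}$.

Let $i<j$. By Lemma \ref{lem:blocks}(b), an element $B\in L_{i-1}$ can be chosen with $B(x_i,\cdot)$ equal to any given functional on $W_i$. Adding a multiple of $P_{i-1}$ sets $B(x_i,x_i)$ without changing this functional. Moreover, elements of $L_{i-1}$ annihilate $x_1,\dots,x_{i-1}$. Proceeding through $i=1,\dots,j-1$, and then adding a multiple of $P_{j-1}$, we can prescribe all of the following for an element of $L$:
\begin{align}
B(x_i,x_i)\ \text{ and }\ B(x_i,\cdot)|_{W_i}\quad(i<j),\qquad B(x_j,x_j). \label{rows}
\end{align}
In particular, $R_j$ is fully measured. Since $\dim(W_i\cap K_j)=c_i-c_j$, we also obtain
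\[
\dim L-\dim L(R_j,K_j)\ge\sum_{i<j}(1+c_i-c_j)+1.
\]
By \eqref{drop}, $\dim L-\dim L_j=\sum_{i<j}(1+c_i)+1+d_j$. Subtracting gives
\begin{align}
\dim L(R_j,K_j)-\dim L_j\le(j-1)c_j+d_j. \label{upper}
\end{align}
Lemma \ref{lem:excess} bounds the left side below by $jc_j$. Hence $d_j=c_j$, which completes the induction. Consequently,
\begin{align}
m=1+\sum_{j=1}^r(c_j+1),\qquad v_j\le\rho(c_j), \label{sum}
\end{align}
where the inequality is Lemma \ref{lem:clifford}(a).

\medskip\noindent\emph{Step 2: if $j<r$ and $v_j\ge2$, then $v_j=v_{j+1}=2$.}
Apply Lemma \ref{lem:clifford} to $L_{j-1}$, with $P'=P_{j+1}$. Part (b) gives $v_{j+1}\ge v_j$. Suppose that $v_{j+1}\ge3$. Part (c) provides a three-dimensional space $T\subset V_j\oplus V_{j+1}$ that is fully measured by $L_{j-1}$. It contains nonzero vectors $x_j\in V_j$ and $x_{j+1}\in V_{j+1}$, which we use in defining $R_{j+1}$. Let
\[
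R=\Span\{x_1,\dots,x_{j-1}\}\oplus T.
\]
We can prescribe the first $j-1$ rows of a form on $R$ as in \eqref{rows}, and then prescribe its restriction to $T$ using $L_{j-1}$. So $R$ is fully measured. Also $R_{j+1}\subset R\subset K_{j+1}$, whence $L(R,K_{j+1})\subset L(R_{j+1},K_{j+1})$. Lemma \ref{lem:excess} and \eqref{upper} now give
\[
(j+2)c_{j+1}\le\dim L(R,K_{j+1})-\dim L_{j+1}\le(j+1)c_{j+1}.
\]
This contradicts $c_{j+1}\ge1$.

\medskip\noindent\emph{Step 3: counting.}
Let $a$ be the number of initial ones in $(v_1,\dots,v_r)$, and let $N=n-a$. These entries contribute
\[
n+(n-1)+\dots+(N+1)=\binom{n+1}{2}-\binom{N+1}{2}
\]
to \eqref{sum}. If $r=a$, we are in case (a). If $r=a+1$, we are in case (b) with $c=c_r$. Otherwise, Step 2 shows that the remaining $k=r-a$ entries all equal $2$. Since $\rho(N-2)\ge2$, the number $N$ is even. Since $c_r=N-2k\ge1$, we have $k<N/2$. The remaining contribution to \eqref{sum} is
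\[
1+\sum_{i=1}^k(N-2i+1)=k(N-k)+1,
\]
which is case (c).
\end{proof}

\begin{proof}[Proof of sufficiency]
We use one observation twice. Given an orthogonal decomposition $U\oplus W$, any $X\succeq0$ can be made block diagonal by a substitution $(u,w)\mapsto(u,w-Gu)$. Indeed, one takes $G$ with $GX_{UU}=X_{WU}$. The substitution fixes $W$ pointwise, so it leaves the block $B_{WW}$ of every form unchanged.

We first reduce to $n=N$. Let $\R^n=U\oplus W$ with $\dim W=N$. Suppose that $L'$ defines a bounded, generically certifiable operator on $W$ with $m'$ measurements. The space $L=\{B\mid B_{WW}\in L'\}$ contains a positive-definite matrix and has dimension \eqref{count}. Given $b=\A(X)$, we may assume that $X$ is block diagonal. The feasible matrices are then $X_{UU}\oplus X'$, where $X'$ is feasible for $L'$ with the data of $X_{WW}$. If $Z'$ is a certificate for $Y_{WW}$ in that smaller program, then $0\oplus Z'$ is a certificate for $Y$. Thus $L$ is generically certifiable.

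For $n=N$, the trace gives case (a), and Theorem \ref{thm:hopf} gives case (b). For case (c), identify $\R^N$ with $\C^{N/2}=U\oplus W$, where $U$ has complex dimension $k$. Let $L$ consist of the Hermitian forms whose $WW$ block is scalar, regarded as real quadratic forms. Then $I\in L$, and
\[
\dim L=(N/2)^2-(N/2-k)^2+1=k(N-k)+1.
\]
The variable $X$ and the objective $Y$ remain arbitrary real symmetric matrices.

Let $b=\A(X)$ with $X\succeq0$, and let $J$ be multiplication by $i$. Replacing $X$ by $(X+JXJ^t)/2$ preserves $b$, so we may take $X$ Hermitian. By the observation, with $G$ complex-linear, we may also take $X$ block diagonal. Put
\[
K=\range X_{UU}\ \text{ if }X_{WW}=0,\qquad K=\range X_{UU}\oplus W\ \text{ otherwise.}
\]
Then $K$ is a complex subspace, and either $W\subset K^\perp$ or $W\subset K$. Consequently, $L$ contains $\Pi_{K^\perp}$, as well as every Hermitian matrix whose two diagonal blocks with respect to $K\oplus K^\perp$ vanish. All feasible matrices have range in $K$. One of them has range exactly $K$: replace $X_{WW}$ by the scalar matrix of the same trace.

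By (F1), applied on $K$, the objectives on $K$ minimized at a feasible $X_0$ form the cone
\[
\{B_{KK}\mid B\in L\}+\{Z'\succeq0\text{ on }K\mid Z'X_0=0\}.
\]
The relative interior of a sum of convex sets is the sum of their relative interiors \cite[Corollary 6.6.2]{Rock}. So by (F2), almost every $Y$ has a unique minimizer $X_0$, together with a $Z\in Y+L$ such that $Z_{KK}\succeq0$ has kernel exactly $R=\range X_0$.

We claim that $R\cap JR=0$. Otherwise $R$ contains $x$ and $Jx$ for some $x\ne0$. Both matrices $X_0\pm\eps\big(xx^t-(Jx)(Jx)^t\big)$ are then feasible for small $\eps$, which contradicts uniqueness.

By the claim, the real-linear map $Z|_R:R\to K^\perp$ extends to a complex-linear map $K\to K^\perp$. Subtract from $Z$ the element of $L$ with this off-diagonal block and zero diagonal blocks. Now $ZR=0$, and $Z_{KK}$ is unchanged. By Lemma \ref{lem:lift}, $Z+t\Pi_{K^\perp}$ is a certificate for large $t$.
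\end{proof}

\subsection{Proof of Theorem \ref{thm:complex}}

\begin{proof}[Proof of Theorem \ref{thm:complex}]
Use \eqref{setup}, with $v$ and $c$ complex dimensions and $d$ a real dimension. The proof of Lemma \ref{lem:blocks} applies with conjugate transposes, and gives $d\le2c$ and $m\ge d+2$. If $d<2c$, then $\B x_0$ is a proper real subspace of $W$, and the rest of the proof of Theorem \ref{thm:lower} is unchanged. It remains to show that $d=2c$ implies $m\ge m_\C(n)$.

Let $e_1,\dots,e_v$ be an orthonormal basis of $V$. If $d=2c$, then for each $w\in W$ there is a unique $D_w\in P_{WW}^{-1}\B$ with $D_we_1=w$. The maps $J_iw=D_we_i$ are real-linear, and $J_1=I$. Because $D_w^*PD_w$ is scalar,
\[
(J_iw)^*P(J_kw)=\delta_{ik}\,w^*Pw.
\]
Any real-linear $T$ with $w^*PTw=0$ for all $w\in W$ is conjugate-linear. To see this, add the identities for $w$ and $iw$. The complex-linear part $T'$ then satisfies $w^*PT'w=0$ for all $w$, so $T'=0$.

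If $v\ge3$, this makes each of the invertible maps $J_2$, $J_3$, and $J_3J_2^{-1}$ conjugate-linear, which is impossible. If $v=2$, then $(w,w')\mapsto(J_2w)^*Pw'$ is a nondegenerate alternating complex-bilinear form. Hence $c$ is even, so $n\ge4$ is even and $m\ge2c+2=2n-2$. If $v=1$, then $m\ge2n$.

For the construction, let $w\in\C^c$. Use $\mu(u,w)=\bar uw$ with $u\in\C$ and $c=n-1$. For even $n\ge4$, use instead
\[
\mu(u,w)=\bar u_1w+u_2\Omega\bar w,\qquad u\in\C^2,\quad c=n-2,
\]
where $\Omega$ is real, orthogonal, and skew-symmetric. Since $w^*\Omega\bar w=0$, both maps satisfy $\|\mu(u,w)\|=\|u\|\|w\|$. Both are real-bilinear and have $\mu(e_1,w)=w$. Both are unchanged when $(u,w)$ is multiplied by a phase. Thus \eqref{hopf} defines $2c+2=m_\C(n)$ Hermitian measurements. The proof of Theorem \ref{thm:hopf} applies to them, with the real part of the inner product used in the orthogonality argument.
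\end{proof}

\section{Technical Lemmas}\label{sec:lemmas}

The first lemma makes no assumption about certificates.

\begin{lemma}\label{lem:blocks}
Let $I\in L$ and $\dim L\ge2$. Let $P$ have the largest rank among singular positive-semidefinite elements of $L$, and use the notation \eqref{setup}. Then $v,c\ge1$, and the following hold.
\begin{enumerate}
\item[(a)] For every $B\in L$, both $B_{VV}$ and $B_{WV}^tP_{WW}^{-1}B_{WV}$ are scalar.
\item[(b)] For every nonzero $x\in V$, the map $\B\to W$ given by $M\mapsto Mx$ is injective. Hence $d\le c$, and this map is bijective if $d=c$.
\item[(c)] $\dim L=1+d+\dim L^V\ge d+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $B\in L$ is not scalar, then $B-\lambda_{\min}(B)I$ is nonzero, singular, and positive-semidefinite. Hence $P\ne0$ and $v,c\ge1$.

Fix $B\in L$, and let $\lambda(t)=\lambda_{\min}(P+tB)$, which tends to zero with $t$. The matrix $P+tB-\lambda(t)I$ is a singular positive-semidefinite element of $L$, so its rank is at most $c$. For small $t$, its $WW$ block is invertible. Its Schur complement must therefore vanish:
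\[
tB_{VV}-t^2B_{WV}^t\big(P_{WW}+tB_{WW}-\lambda(t)I\big)^{-1}B_{WV}=\lambda(t)I.
\]
Divide by $t$ and let $t\to0$. A limit of scalar matrices is scalar, so $B_{VV}$ is scalar. Now move $tB_{VV}$ to the right, divide by $t^2$, and let $t\to0$ again. This proves (a).

By (a), every nonzero element of $\B$ is injective, which gives (b). For (c), the map $B\mapsto(B_{VV},B_{WV})$ has kernel $L^V$. Its image is $\R I\times\B$, by (a) and because $I\in L$. Finally, $P\in L^V$.
\end{proof}

When $d=c$, the off-diagonal blocks define a multiplication as in \eqref{normed}. The forms in $L^V$ must be compatible with it.

\begin{lemma}\label{lem:clifford}
In the setting of Lemma \ref{lem:blocks}, suppose that $d=c$.
\begin{enumerate}
\item[(a)] We have $v\le\rho(c)$.
\item[(b)] If $P'\in L^V$ is positive-semidefinite and $V'=W\cap\ker P'\ne0$, then $\dim V'\ge v$.
\item[(c)] If in addition $v\ge2$ and $\dim V'\ge3$, then $V\oplus V'$ contains a fully measured three-dimensional subspace that meets each of $V$ and $V'$ nontrivially.
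\end{enumerate}
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_v$ be an orthonormal basis of $V$. Give $W$ the inner product $\langle w,z\rangle_P=w^tPz$. By Lemma \ref{lem:blocks}(b), each $w\in W$ determines a unique $D_w\in P_{WW}^{-1}\B$ with $D_we_1=w$, and $D_w$ is linear in $w$. By Lemma \ref{lem:blocks}(a), $D_w^tPD_w$ is scalar. Evaluating at $e_1$ identifies the scalar, so
\begin{align}
\|D_wu\|_P=\|u\|\,\|w\|_P\qquad(u\in V,\ w\in W). \label{composition}
\end{align}
The Hurwitz--Radon theorem gives (a).

For small $t$, the matrix $P+tP'$ is positive-semidefinite with kernel $V$, so Lemma \ref{lem:blocks}(a) applies to it. Thus $M^t(P_{WW}+tP'_{WW})^{-1}M$ is scalar for all $M\in\B$. Differentiating at $t=0$ shows that $D_w^tP'D_w$ is scalar, and the scalar is $w^tP'w$. For $w\in V'$, it follows that $\range D_w\subset V'$. Since $D_w$ is injective for $w\ne0$, we obtain (b).

For (c), put $Jw=D_we_2$. By \eqref{composition}, $\|Jw\|_P=\|w\|_P$ and $\langle w,Jw\rangle_P=0$. So $J$ is skew-adjoint for this inner product, and $J^2=-I$. By the preceding paragraph, $J$ preserves $V'$ and makes it a complex vector space. Since $\dim V'\ge3$, there are $s,s'\in V'$ such that $s,Js,s',Js'$ are linearly independent. For $\eps>0$, let $T_\eps$ be the space of vectors
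\[
y=u+\eps w,\qquad u=\alpha e_1+\gamma e_2,\qquad w=\beta s+\gamma s',\qquad \alpha,\beta,\gamma\in\R.
\]
It is three-dimensional and contains $e_1$ and $s$.

For $z\in W$, choose $B_z\in L$ with $VV$ block zero and $WV$ block $P_{WW}D_z$. As $\eps\to0$, we have the following limits of quadratic forms in $(\alpha,\beta,\gamma)$:
\begin{align*}
y^tIy&\to\alpha^2+\gamma^2,\\
\eps^{-2}\,y^tPy&\to\|\beta s+\gamma s'\|_P^2,\\
(2\eps)^{-1}y^tB_zy&\to\langle w,\alpha z+\gamma Jz\rangle_P
=\langle\alpha\beta\,s+\alpha\gamma\,s'-\beta\gamma\,Js-\gamma^2Js',\ z\rangle_P.
\end{align*}
Four suitable choices of $z$ give $\alpha\beta$, $\alpha\gamma$, $\beta\gamma$, and $\gamma^2$. Together with the first two limits, these form a basis of the quadratic forms in three variables. Linear independence persists for small $\eps$, so $T_\eps$ is then fully measured.
\end{proof}

The next lemma turns generic certifiability into an inequality between dimensions.

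\begin{lemma}\label{lem:excess}
Let $\A$ be bounded and generically certifiable. Let $K$ be the kernel of a positive-semidefinite element of $L$, and let $R\subset K$ be fully measured. Then
\[
\dim L(R,K)-\dim L^K\ge\dim R\cdot\dim K^\perp.
\]
\end{lemma}

\begin{proof}
Let $b=\A(\Pi_R)$. Every feasible matrix has range in $K$, so the minimizers depend only on $Y_{KK}$. Let $Y_0=\Pi_K-\Pi_R$, viewed as an objective on $K$. Its minimizers have range in $R$. As $R$ is fully measured, the only minimizer is $\Pi_R$.

By Fubini's theorem, there are forms $Y_k\to Y_0$ on $K$ such that almost every $Y$ with $Y_{KK}=Y_k$ has a certificate. Let $X_k$ be a minimizer for $Y_k$. Compactness of the feasible set gives $X_k\to\Pi_R$. Let $R_k$ be spanned by the leading $\dim R$ eigenvectors of $X_k$. Then $\Pi_{R_k}\to\Pi_R$, and $R_k\subset\range X_k$ for large $k$.

Fix such a $k$. Every certificate annihilates $R_k$. So for almost every $Y$ with $Y_{KK}=Y_k$, the linear map $Y|_{R_k}:R_k\to\R^n$ belongs to the space $\{B|_{R_k}\mid B\in L\}$. These maps are dense in a translate of $\Hom(R_k,K^\perp)$. A linear subspace containing them contains the translate, and therefore contains $\Hom(R_k,K^\perp)$ itself.

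Thus restriction maps $L(R_k,K)$ onto $\Hom(R_k,K^\perp)$, with $L^K$ in its kernel. This proves the inequality with $R_k$ in place of $R$. Finally, $L(R_k,K)$ is the kernel of the map $B\mapsto\Pi_KB\Pi_{R_k}$ on $L$. Nullity is upper semicontinuous, so $\dim L(R,K)\ge\dim L(R_k,K)$ for large $k$.
\end{proof}

The last lemma is a standard way to extend a certificate from a face.

\begin{lemma}\label{lem:lift}
Let $P\succeq0$ have kernel $K$, and let $R\subset K$. If $ZR=0$ and $Z$ is positive-definite on $K\cap R^\perp$, then $Z+tP$ is positive-semidefinite and annihilates $R$ for all large $t$.
\end{lemma}

\begin{proof}
Both matrices annihilate $R$, so it suffices to work on $R^\perp=(K\cap R^\perp)\oplus K^\perp$. The first diagonal block of $Z+tP$ is positive-definite and independent of $t$. Its Schur complement is $tP_{K^\perp K^\perp}$ plus a fixed matrix, and is positive-definite for large $t$.
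\end{proof}

\end{document}
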